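# Attaining the Theoretical Receptive Field: Exact Random Access at Every Length with Power-Law Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergent Relative Positional Encoding (RPE) makes attention behave like a sliding window whose width is the Theoretical Receptive Field (TRF). This bounds how far a transformer can look, but does not show that it can resolve anything at that distance. We prove that it can, up to the power of the accuracy at which the TRF is evaluated, for exponential, power-law and log-squared RPEs.

Take one fixed convergent power law, such as $(1+t)^{-2}$, as the only positional signal besides a start token. Then a transformer with $\mathrm{polylog}(w)$ parameters and layers lets every position read any of its preceding $w$ tokens. The read is exact on every input of every length, and it tolerates inverse-polynomial errors in the attention outputs.

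For each of the three families, with attention error $\epsilon$, logits bounded by $\ln(1/\epsilon)$ and sufficiently large polylogarithmic size, the farthest readable distance lies between the TRF at $\epsilon^{c}$, for a constant $c>0$, and a polylogarithmic multiple of the TRF at $\epsilon^4$. As applications, power-law transformers of polylogarithmic size implement exact windowed induction heads and approximate any fixed sliding-window rotary transformer at all lengths. The results concern what ReLU transformers without normalization layers can express, not what training finds.

## 1 Introduction

Transformers (Vaswani et al. 2017) are often trained on short sequences and used on long ones. Decaying RPEs such as ALiBi (Press et al. 2022) and KERPLE (Chi et al. 2022) keep perplexity stable in this setting. Qin, Zhong and Deng (2024) traced the effect to one property: if the series of exponentiated biases converges, then attention is close to sliding window attention. They called the width of that window the TRF, and observed that it tracks the spread of attention in trained models.

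Their argument shows what a model cannot see, and leaves open how much of the window is usable. Under the bias $(1+t)^{-2}$, tokens at distances $t$ and $t+1$ receive almost equal weight. Once the start token has left the window, no position knows where it is. Extrapolation might therefore come at the price of seeing distant context only as a blur.

Earlier constructions for retrieval avoid at least one of these difficulties. Svete and Cotterell (2024) represent $n$-gram models using absolute positions. Kazemnejad et al. (2023) recover positions from the start token, at a precision that grows with the length. Jelassi et al. (2024) copy long strings by hashing, provided that no $n$-gram repeats. Guo et al. (2026) allow arbitrary repetition, but use value rotations, delimiter anchors and a bounded horizon. Closest to our setting, Wang and E (2024) approximate delays with linear and logarithmic biases. Their bounds use a number of heads that grows at least polynomially with the delay. We know of no earlier construction in which a fixed decaying bias gives exact retrieval at all lengths with total size polylogarithmic in the distance.

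We give such a construction. Let $\mathrm{reach}(S,\epsilon)$ be the largest window in which a transformer with $S$ parameters can read any requested token, when its attention is computed to accuracy $\epsilon$. For ALiBi, the convergent KERPLE biases, and the Type 1 and Type 2 RPEs of Qin et al., we prove

$$
n_{\mathrm{the}}(\epsilon^{c})\;\le\;\mathrm{reach}(S,\epsilon)\;\le\;S\,n_{\mathrm{the}}(\epsilon^{4})
\qquad\text{for small }\epsilon\text{ and }S\ge\ln^{C}(1/\epsilon).
$$

Here $n_{\mathrm{the}}$ is the TRF, and $c,C>0$ depend on the RPE. The right inequality is essentially the argument of Qin et al. The left inequality is our main result.

The idea is to let the text supply its own coordinates. The model cuts the text into runs of identical blocks, measures exact distances to the cuts, and uses these distances as attention keys. It then doubles the scale and repeats. The cutting rule adapts locally consistent parsing (Mehlhorn et al. 1997) and deterministic coin tossing (Cole and Vishkin 1986). The new difficulty is that those algorithms assume access to neighboring symbols, which is the very ability we have to build. Using the content is unavoidable: with zero logits, a power-law transformer needs nearly linear size.

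## 2 Preliminary

### 2.1 Softmax attention

Positions are $n=0,1,2,\dots$, and position $0$ carries a start flag. A head computes

$$
\mathbf o_n=\frac{\sum_{j\le n}b_{n-j}\,e^{\langle\mathbf q_n,\mathbf k_j\rangle}\,\mathbf v_j}{\sum_{j\le n}b_{n-j}\,e^{\langle\mathbf q_n,\mathbf k_j\rangle}},
$$

where $\mathbf q,\mathbf k,\mathbf v$ are affine in the hidden state. We call $\langle\mathbf q_n,\mathbf k_j\rangle$ the *logit*. A layer consists of multi-head attention and a ReLU feed-forward network, each with a residual connection. There is no absolute encoding and no normalization layer. The *size* of a transformer is its number of parameters.

### 2.2 Relative positional encoding

The positive sequence $(b_t)_{t\ge0}$ is the exponential of the RPE. It is fixed and shared by all heads. Write $B_n=\sum_{t\le n}b_t$ and $B=B_\infty$. If $B<\infty$, the RPE is *convergent*, and its TRF is

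$$
n_{\mathrm{the}}(\epsilon)=\min\Big\{j:\sum_{t\ge j}b_t<B\epsilon\Big\}.
$$

We call the following RPEs *standard*. Here $\kappa,r>0$ and $\alpha>1$ are constants.

| Family | $b_t$ | Includes | $n_{\mathrm{the}}(\epsilon)$ |
|---|---|---|---|
| Power law | $(1+t/\kappa)^{-\alpha}$ | Type 1, convergent KERPLE-log | $\Theta(\epsilon^{-1/(\alpha-1)})$ |
| Log-squared | $e^{-\ln^2(1+t)}$ | Type 2 | $e^{\Theta(\sqrt{\ln(1/\epsilon)})}$ |
| Exponential | $e^{-\kappa t^{r}}$ | ALiBi, KERPLE-power | $\Theta(\ln^{1/r}(1/\epsilon))$ |

### 2.3 Definition of reach

A *track* assigns a bit string to each position and is stored in the hidden state. We read tracks as zero at negative positions.

**Definition 2.1.** Let $0<\epsilon\le1/2$. A transformer computes a map between tracks *at resolution $\epsilon$* if its parameters have magnitude at most $1/\epsilon$ and the following holds on every input of every length. However each coordinate of each $\mathbf o_n$ is perturbed by at most $\epsilon$, all logits have magnitude at most $\ln(1/\epsilon)$, all entries of the values lie in $[-1,1]$, and the output is exactly correct.

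The bounds on logits and values play the role of the norm bound of Qin et al. The perturbations model rounding. A transformer that works at resolution $\epsilon$ also works at every smaller resolution.

**Definition 2.2.** *Random access within $w$* maps a one-bit track $y$ and a track of binary addresses $t_n\in\{0,\dots,w\}$ to the track $y_{n-t_n}$. We write $\mathrm{reach}(S,\epsilon)$ for the largest $w$ for which a transformer of size at most $S$ computes this map at resolution $\epsilon$.

Longer tokens are read one bit at a time.

## 3 Receptive Field Exploration

We first state the hypothesis and bound the reach from above. We then build random access from three tools: reading the previous token, measuring distances, and parsing the text.

### 3.1 The hypothesis

**Hypothesis 3.1.** For a standard RPE, a transformer of size polylogarithmic in $1/\epsilon$ can use a window of width $n_{\mathrm{the}}(\epsilon^{\Theta(1)})$, and not much more.

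The second half follows by truncation.

**Lemma 3.2.** At resolution $\epsilon$, suppose that a set $E$ of positions satisfies $\sum_{j\in E}b_{n-j}\le\epsilon^4B_n$. Then deleting $E$ from a head at position $n$ is an allowed perturbation. Consequently, every convergent RPE has $\mathrm{reach}(S,\epsilon)\le S\,n_{\mathrm{the}}(\epsilon^4)$.

*Proof.* By the bound on logits, $E$ receives attention at most $\epsilon^{-2}\epsilon^4$. Deleting it changes each output coordinate by at most $2\epsilon^2\le\epsilon$.

Put $j=n_{\mathrm{the}}(\epsilon^4)$. The positions at distance at least $j$ from $n\ge j$ carry the fraction $1-B_{j-1}/B_n\le 1-B_{j-1}/B<\epsilon^4$ of $B_n$. Delete them in every head. There are at most $S$ layers, so the output now ignores all tokens at distance more than $Sj$. ∎

### 3.2 Reading the previous token

Even one step back is not immediate, since $b_1$ need not dominate the rest of the series.

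**Lemma 3.3.** If $b$ is strictly decreasing and convergent, then some fixed transformer maps a one-bit track $y$ to $(y_{n-1})_n$ at a fixed resolution.

*Proof.* The *history* of position $n$ is $\omega=(\omega_0,\dots,\omega_n)$, where $\omega_t$ holds the bit and the start flag of position $n-t$. Let $\Omega$ consist of these histories and all infinite unflagged ones. It is compact when histories that share a long prefix are regarded as close. Write $|\omega|=n$, or $\infty$ for an infinite history, and let $\omega^t$ be $\omega$ with its first $t$ entries removed.

A head with zero logits applies the operator

$$
(\mathsf Af)(\omega)=\frac1{B_{|\omega|}}\sum_{t\le|\omega|}b_tf(\omega^t),
$$

which preserves continuity because $B<\infty$. Let $\mathcal F$ be the smallest vector space that contains the functions of $\omega_0$ and is closed under ReLU and $\mathsf A$. Transformers compute all of its members. Call two histories equivalent if every $f\in\mathcal F$ agrees on them. We show that equivalent histories are equal.

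Applying $\mathsf A$ to the start flag gives $b_{|\omega|}/B_{|\omega|}$, or zero if $|\omega|=\infty$. Hence the class of $\omega$ determines $|\omega|$. For a class $c$, put

$$
O(\omega,c)=\{t:\omega^t\in c\},\qquad M(\omega,c)=\sum_{t\in O(\omega,c)}b_t .
$$

The class of $\omega$ also determines $M(\omega,c)$. Indeed, let $\omega,\omega'$ be equivalent. By clipping and taking minima, choose $f\in\mathcal F$ with $0\le f\le1$ that is $1$ on $c$ and $0$ on all other classes met by the first $m$ shifts of $\omega$ and $\omega'$. Use $\mathsf Af(\omega)=\mathsf Af(\omega')$ and let $m\to\infty$.

Let $U_c$ be the common value of $M(\cdot,c)$ on $c$. Suppose that $O(\omega,c)=\{t_1<t_2<\cdots\}$ is nonempty. For each $i$,

$$
\sum_{j\ge i}b_{t_j-t_i}=U_c .
$$

If $U_c=b_0$, the set is a singleton. Otherwise it is infinite, and its gaps $g_i=t_{i+1}-t_i$ are bounded because $U_c-b_0\le\sum_{t\ge g_i}b_t$. Subtracting consecutive equations gives

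$$
\sum_{j\ge1}\big(b_{t_{i+j}-t_i}-b_{t_{i+j+1}-t_{i+1}}\big)=0 .
$$

The $j$th term has the sign of $g_{i+j}-g_i$. So all gaps after a smallest gap are smallest, and all gaps after a largest gap are largest. Thus all gaps equal one number $p$. This extremal-gap argument is a one-sided form of that of Georgakopoulos and Kolountzakis (2016).

By strict monotonicity, $U_c=\sum_{j\ge0}b_{jp}$ determines $p$. Then $M(\omega,c)$, which equals $b_{t_1}$ or $\sum_{j\ge0}b_{t_1+jp}$, determines $t_1$. Equivalent histories therefore have the same sets $O(\cdot,c)$ for all $c$, and so they are equal.

Now $\mathcal F$ is a vector lattice that contains the constants and separates points. By the Stone–Weierstrass theorem, some $f\in\mathcal F$ is uniformly within $1/8$ of the previous bit. Scale the values of its transformer into $[-1/2,1/2]$. Sufficiently small perturbations change its output by at most $1/8$, and a final ReLU ramp rounds it to the exact bit. ∎

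Repeating this step $w$ times costs size polynomial in $w$. That suffices for the exponential family. The other two families need an exponentially smaller construction.

### 3.3 Measuring distances

In this subsection and the next, $b$ is a power law or log-squared, $w$ is large, and $W=w^2$. An operation on tracks is *cheap* if it is computed with size $\ln^{O(1)}W$ at resolution $b_W^{O(1)}$. All constants depend only on $b$, and all tracks have polylogarithmically many bits.

Polylogarithmically many cheap operations compose to a cheap one. Each writes to fresh coordinates and ends with exact bits, so errors do not accumulate. Position-wise Boolean circuits of polylogarithmic size are cheap, using the gates $1-x$ and $\mathrm{ReLU}(x+x'-1)$.

Some operations below are valid only at certain positions. Elsewhere they return numbers in $[0,1]$. In every use, a position knows whether it is valid, and erases an invalid result by an AND with zero before further attention.

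**Lemma 3.4.** There is a power of two $A\ge4$ for which the following lookup is cheap. Each position holds a key, a value and a query. Let $J$ be the set of $j\le n$ whose key equals the query of $n$, and let $1\le\lambda\le W$ be an integer. Suppose that, for some integer $p\ge1$:

1. the elements of $J$ are at least $p$ apart;
2. at least $\lambda/p$ of them lie in $[n-2\lambda,n]$;
3. those in $(n-A\lambda,n]$ all have the same value.

Then position $n$ obtains that value.

*Proof.* For $i\ge2$ we have $b_{i\lambda}/b_{2\lambda}=O(i^{-\alpha})$ uniformly in $\lambda$. In the log-squared case this holds with $\alpha=2$, because $(1+t)^2b_t$ is eventually decreasing. Choose $A$ so that $\sum_{i\ge A}b_{i\lambda}\le b_{2\lambda}/10$ for every $\lambda$.

Encode keys and queries by a binary linear code of constant rate and relative distance at least $1/4$, which exists by the Gilbert–Varshamov bound. Write the codewords with entries $\pm1$. Take as logit $2\Lambda$ times their normalized inner product, where $\Lambda=\ln(10B/b_{2W})$. A match has logit $2\Lambda$, and a non-match has logit at most $\Lambda$.

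Divide all weights by $e^{2\Lambda}$. The matches in $[n-2\lambda,n]$ weigh at least $\lceil\lambda/p\rceil b_{2\lambda}$. Those at distance at least $A\lambda$ weigh at most $\lceil\lambda/p\rceil\sum_{i\ge A}b_{i\lambda}$. The non-matches weigh at most $b_{2W}/10$. So the correct value receives at least $5/6$ of the attention, and rounding recovers it. ∎

Positions that publish no key use a reserved one that is never queried.

Given a set of marked positions, let $d_n$ be the distance from $n$ to the last mark at or before $n$, with $d_n=\infty$ if there is none. The weight of that mark encodes $d_n$, but older marks contaminate it. We cancel them with a high-order finite difference.

**Lemma 3.5.** If the marks are at least $\ell$ apart, where $\ell\le W$, then computing $\min(d_n,\ell)$ is cheap.

*Proof.* Lemma 3.3 gives $\min(d_n,\rho_0)$ for any constant $\rho_0$. Suppose that $\min(d_n,\rho)$ is known, where $\rho_0\le\rho<\ell$, and put $m=\lfloor\rho/8\rfloor$. We extend the range to $\rho+m$. Then $O(\ln W)$ rounds finish the proof.

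The Appendix gives integers $g=O(\ln\rho)$ and $h\ge1$ with $gh\le m$, and a number $\gamma\ge b_W^{O(1)}$, such that

$$
a(s)=2^{-g}\sum_{i=0}^g(-1)^i\binom gi b_{s+ih}
$$

is positive and decreasing, and

$$
a(s)-a(s+1)\ge\gamma\quad(1\le s\le m),\qquad \sum_{s\ge\rho}a(s)\le\frac\gamma{100}. \tag{1}
$$

Use a head with zero logits. Position $j$ has value $2^{-g}(-1)^i\binom gi$ if $d_j=\rho-1-ih$ for some $0\le i\le g$, and value zero otherwise.

Consider a position with $d_n\ge\rho$, and put $s=d_n-\rho+1$. Since the marks are more than $\rho$ apart, each mark $\mu\le n$ contributes its whole pattern of values. The output is therefore

$$
z=B_n^{-1}\sum_{\mu\le n}a(n-\mu-\rho+1).
$$

The last mark contributes $a(s)$, and the others have distinct arguments at least $\rho$. So $|B_nz-a(s)|\le\gamma/100$, where $a(\infty)=0$.

We next replace $B_n$ by a known number $\widehat B\in[1,B]$ with $|\widehat Bz-a(s)|\le\gamma/50$.

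- In the log-squared case, take $\widehat B=B$. Here $g=0$, so (1) gives $B-B_n\le\gamma/100$ for $n\ge\rho$. For $n<\rho$ there is no mark, and $z=0$.
- For a power law, choose $N=W^{O(1)}$ with $B-B_N\le\gamma/100$, and take $\widehat B=B_{\min(n,N)}$. Averaging the start flag gives $b_n/B_n$. This decreases in steps of at least $N^{-O(1)}$ for $n\le N$, so binary search recovers $\min(n,N)$.

For $1\le i\le m$, we now have $s\le i$ exactly when $z$ exceeds $(a(i)+a(i+1))/(2\widehat B)$. The margin is at least $\gamma/(3B)$ on either side. Binary search yields $\min(s,m+1)$, and hence $\min(d_n,\rho+m)$.

Each comparison is a ReLU ramp against a threshold computed by a Boolean circuit. These circuits have polylogarithmic size. They evaluate elementary functions and, by Euler–Maclaurin summation, partial sums of a power law, to polylogarithmically many bits. ∎

The separation assumption can now be dropped.

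**Lemma 3.6.** For arbitrary marks with attached data and polylogarithmic $G$, it is cheap to give each position the distances and data of its last $G$ marks, omitting those at distance $W$ or more.

*Proof.* Suppose that $\min(d_n,\ell)$ is known for some $\ell\ge2$. The positions with $d_j=\ell-1$ are at least $\ell$ apart. If $d_n\ge\ell$, the last of them is at distance $d_n-\ell+1$ from $n$. Lemma 3.5 therefore gives $\min(d_n,2\ell-1)$. Repeating gives $\min(d_n,W)$.

Next suppose that all positions with $d_n<\rho$ hold the data of their last mark. Lemma 3.3 achieves this for $\rho=A$. Let the positions with $d_j=\rho-1$ publish a common key, and put $\lambda=\lfloor\rho/A\rfloor$. If $\rho\le d_n<\rho+\lambda$, the nearest match is within $\lambda$, and all others are farther than $A\lambda$. Lemma 3.4 applies with $p=\rho$. After $O(\ln W)$ rounds, the data have reached all positions with $d_n<W$.

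Combined with Lemma 3.3, this passes a list from each mark to the next mark. Repeating $G$ times gives the claim. ∎

In particular, every position knows $\min(n,W)$.

### 3.4 Parsing the text

Distances to well-separated marks make good keys. Deep inside a periodic stretch, however, no local rule can place marks farther apart than the period. There we need not tell the repetitions apart, because they carry the same bits. The next definition covers both situations. Put

$$
P=3\lceil\log_2(W+1)\rceil+1,\qquad D=8P+10 .
$$

**Definition 3.7.** Let $y$ vanish before position $\sigma$. A *parsing of scale $\ell$* divides $y_\sigma y_{\sigma+1}\cdots$ into blocks, and groups consecutive blocks into runs, so that:

1. every block has length at most $D\ell$;
2. every run has length at least $\ell$, and may be infinite;
3. the blocks of a run are equal as words.

The first position of a block is a *cut*. The first position of a run is a *boundary*. The other cuts are *interior*. A parsing is stored as two indicator tracks.

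We describe parsings on infinite inputs, which covers finite inputs by causality. Below, $\ell\le w$ is a power of two, and $\sigma=O(Dw)$ is a fixed number. All distances involved are less than $W$ when $w$ is large.

A parsing has a short local description. Using Lemmas 3.3 and 3.6, each cut records the length of the preceding block. Each position $n$ collects its last cut and its last $4D+1$ boundaries, with these records. Within a run, the cuts form an arithmetic progression, whose step is recorded at the next boundary or at the last cut. So a small circuit at $n$ can locate the cuts and boundaries anywhere in $[n-4D\ell,n]$.

**Lemma 3.8.** Given a parsing of $y$ of scale $\ell$, reading $y_{n-t_n}$ for arbitrary addresses $t_n\le2D\ell$ is cheap.

*Proof.* For $\ell<2A$, repeat Lemma 3.3. Otherwise put $\lambda=\ell/(2A)$, and first suppose that $t_n\le\lambda$.

For $j\ge\sigma$, let $e_j$ be the distance to the last boundary and $o_j$ the distance to the last cut. Let $p_j$ be the length of the block preceding the block of $j$. We use two heads.

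- In the first, positions with $e_j<2D\ell$ publish the key $e_j$.
- In the second, positions with $e_j\ge D\ell$ publish the key $(o_j,p_j)$. Such a position is not in the first block of its run, so $p_j$ is also the length of its own block.

Both heads use the value $y_j$. Position $n$ computes the keys of its target $j=n-t_n$ from its local description. If $j<\sigma$, it outputs zero.

If $e_j<2D\ell$, it queries the first head. Equal keys there belong to different runs, so they are at least $\ell$ apart. The target is the only match in $(n-\ell/2,n]$, and Lemma 3.4 applies with $p=\ell$.

If $e_j\ge2D\ell$, it queries the second head. We check the conditions of Lemma 3.4 with $p=p_j$. Matches have equal offsets in distinct blocks of length $p$, so they are at least $p$ apart. All positions $j-ip$ with $0\le ip\le\lambda$ are matches, which gives the second condition. Finally, two publishing positions less than $\ell$ apart lie in the same run. Every match in $(n-\ell/2,n]$ therefore carries $y_j$.

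Taking $t_n=\lambda$ delays $y$ by $\lambda$, and the local description delays its parsing by the same amount. Make $4AD$ successive delayed copies. Any address up to $2D\ell$ is then an address of at most $\lambda$ in one of the copies or in $y$ itself. ∎

Thus a parsing allows reading. Reading, in turn, allows a coarser parsing.

**Lemma 3.9.** Given a parsing of $y$ of scale $\ell$, it is cheap to compute the delayed track $(y_{n-2D\ell})_n$ together with a parsing of it of scale $2\ell$.

*Proof.* We define the new parsing without delay, and then explain how to compute it.

*Signatures.* At a boundary $\mu>\sigma$, let $L$ and $R$ be the blocks on its left and right. If $L=R$, merge the two runs. This preserves Definition 3.7. Give each remaining boundary the signature

$$
(|L|,\ |R|,\ i,\ R[i]).
$$

Here $i$ is the last index at which $L$ and $R$ differ if $|L|=|R|$, and $i=0$ otherwise. Give $\sigma$ the zero signature. Signatures fit in $P$ bits.

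Consecutive boundaries have different signatures. This is clear if one of them is $\sigma$. Otherwise, let their blocks be $L,R$ and $L',R'$, so that $L'=R$. Equal signatures would force all four lengths to agree. They would also give $R'[i]=R[i]=L'[i]$ at an index where $L'$ and $R'$ differ, a contradiction.

*Selecting boundaries.* Call consecutive boundaries *neighbors* if they are less than $2\ell$ apart. For each boundary, let $u$ be the first bit index at which its signature differs from that of its left neighbor, with $u=0$ if it has none. Color it by $2u$ plus bit $u$ of its own signature. Neighbors get different colors in $\{0,\dots,2P-1\}$. This is one step of Cole and Vishkin (1986). Recolor $\sigma$ with $-1$.

Keep each boundary whose color is smaller than those of all its neighbors. Kept boundaries are at least $2\ell$ apart: consecutive ones are not neighbors, and nonconsecutive ones have two runs between them. Following decreasing colors shows that every boundary is within $4P\ell$ of a kept one.

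*Selecting interior cuts.* Consider a run with block length $p$.

- If $p\ge2\ell$, keep all its interior cuts.
- If $p<2\ell$ and the run has length at least $10\ell$, keep the interior cuts at distance at least $2\ell$ from its boundaries.
- Otherwise keep none.

The new cuts are the kept boundaries and the kept interior cuts. The new boundaries are the kept boundaries, together with the first and the last kept interior cut of each run, when these exist.

*The three conditions.* Every dropped interior cut is within $5\ell$ of an old boundary. So every old cut is within $(4P+5)\ell=D\ell/2$ of a new cut. Consecutive old cuts are at most $D\ell$ apart, and hence consecutive new cuts are at most $2D\ell$ apart.

Kept interior cuts are at least $2\ell$ from every old boundary. The first and last in a run either coincide or are at least $2\ell$ apart. This is clear if $p\ge2\ell$. If $p<2\ell$, they lie within $4\ell$ of the two ends of a run of length at least $10\ell$. Thus all new boundaries are at least $2\ell$ apart.

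At a new cut that is not a new boundary, both adjacent old cuts were kept and lie in the same run. The blocks on its two sides are therefore equal.

*Computation.* By Lemma 3.8, each position $j$ beyond the first block compares $y_j$ with $y_{j-p_j}$, and marks itself if they differ. By Lemmas 3.3 and 3.6, the cut that follows an old boundary obtains the last mismatch before it and the bit there. It thus knows the signature of that boundary, or knows that $L=R$. Each position collects the last $4D+1$ such records.

The new status of $j$ depends only on the cuts, boundaries and signatures within distance $D\ell$ of $j$. All these records have been produced by position $j+2D\ell$, which can therefore compute that status. Lemma 3.8 supplies $y_j$ to the same position. ∎

### 3.5 The theoretical receptive field is attained

**Theorem 3.10.** Let $b$ be a convergent power law or the log-squared RPE. There is a constant $C$ such that, for all large $w$, a transformer of size at most $\ln^Cw$ computes random access within $w$ at resolution $b_w^{\,C}$.

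*Proof.* Making every position a boundary gives a parsing of scale $1$. For each power of two $\ell\le w$, repeated use of Lemma 3.9 gives $y$ delayed by $2D(\ell-1)$, with a parsing of scale $\ell$.

Every address $t\le w$ satisfies $0\le t-2D(\ell-1)<2D\ell$ for one such $\ell$. Read it from that copy by Lemma 3.8. We have used polylogarithmically many cheap operations, and $b_W\ge b_w^{O(1)}$. ∎

Nothing in the construction depends on the length of the input or on its statistics. We can now prove Hypothesis 3.1.

**Theorem 3.11.** For every standard RPE there are $c,C,\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$ and $S\ge\ln^C(1/\epsilon)$,

$$
n_{\mathrm{the}}(\epsilon^c)\le\mathrm{reach}(S,\epsilon)\le S\,n_{\mathrm{the}}(\epsilon^4).
$$

*Proof.* The upper bound is Lemma 3.2. For the lower bound, put $w=n_{\mathrm{the}}(\epsilon^c)$.

In the exponential family, $w$ is polylogarithmic in $1/\epsilon$. Apply Lemma 3.3 $w$ times and select the requested copy.

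In the other two families there is $c'>0$ such that, for small $\epsilon$,

$$
\epsilon^c\le\sum_{t\ge w-1}b_t\le b_w^{\,c'} .
$$

Let $C_1$ be the constant of Theorem 3.10, and take $c=c'/C_1$. Then $b_w^{C_1}\ge\epsilon$ and $\ln w=O(\ln(1/\epsilon))$, so that theorem applies. ∎

At size $\ln^C(1/\epsilon)$, the reach is therefore $\epsilon^{-\Theta(1)}$ for Type 1, $e^{\Theta(\sqrt{\ln(1/\epsilon)})}$ for Type 2, and polylogarithmic for ALiBi. To reach distance $w$ at inverse-polynomial resolution, Type 1 needs only polylogarithmic size. ALiBi with a fixed slope needs size $\Omega(w/\ln w)$.

### 3.6 Two applications

The first application is an induction head (Olsson et al. 2022) with an exact window and exact tie-breaking.

**Corollary 3.12.** Let $b$ be a convergent power law or log-squared, and let keys $K_n$, queries $Q_n$ and values have $m$ bits. A transformer of size $\mathrm{poly}(m,\ln w)$ returns the value at the last $j\in[n-w,n)$ with $K_j=Q_n$, or reports that there is none. It is correct on all inputs of all lengths.

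*Proof.* Store pointers as distances, and discard any that exceed $w$ or pass position $0$. Let $\pi_i(j)$ be the last position before $j$ whose key shares its first $i$ bits with $K_j$. Thus $\pi_0(j)=j-1$.

Given $\pi_i$, let $\tau_{i,\beta}(j)$ be the first of $j,\pi_i(j),\pi_i^2(j),\dots$ whose key has bit $i+1$ equal to $\beta$. Pointer doubling computes it with $O(\ln w)$ random accesses. Applying $\tau_{i,\beta}$ to $\pi_i(j)$, with $\beta$ equal to bit $i+1$ of $K_j$, gives $\pi_{i+1}(j)$.

To answer a query, start at $n-1$ and apply $\tau_{i,\beta}$ for $i=0,\dots,m-1$, where $\beta$ is bit $i+1$ of $Q_n$. After each step we are at the last position before $n$ that matches the bits processed so far. ∎

The second application reverses the direction of Qin et al., by approximating sliding window attention with a convergent RPE.

**Corollary 3.13.** Fix the weights of a transformer $\mathcal G$ over a finite vocabulary. Let each of its heads attend to the distances $0\le t<w$, with weights proportional to

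$$
\exp\big(\langle\mathbf q_n,\mathbf R^t\mathbf k_{n-t}\rangle-\beta t\big),
$$

where $\mathbf R$ is orthogonal and $\beta\ge0$. This includes plain windows, ALiBi and RoPE (Su et al. 2021). Let $b$ be a convergent power law or log-squared. For all $w\ge2$ and $0<\delta<1/2$, a transformer with RPE $b$ and size $\ln^{O(1)}(w/\delta)$ reproduces the outputs of $\mathcal G$ within $\delta$, on all inputs of all lengths. The exponent depends on $b$ and $\mathcal G$.

*Proof.* The hidden states of $\mathcal G$ are bounded, and its layers are Lipschitz in the supremum norm, uniformly in $w$ and the length. It suffices to compute each head to accuracy a small constant times $\delta$. Position-wise maps are handled by Boolean circuits.

We use polynomial features, as in Alman and Song (2023). Put $\phi(\mathbf k)=(\mathbf k^{\otimes i}/\sqrt{i!})_{i\le g}$, with $g=O(\ln(1/\delta))$. Then $\langle\phi(\mathbf q),\phi(\mathbf k)\rangle$ approximates $e^{\langle\mathbf q,\mathbf k\rangle}$ to the required relative accuracy. For head dimension $d$, these symmetric tensors span a space of dimension $\binom{d+g}d$. On it, $\phi(\mathbf R\mathbf k)=\mathbf U\phi(\mathbf k)$ for an orthogonal $\mathbf U$.

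The approximate numerator and denominator of the head are the entries of $\phi(\mathbf q_n)^\top\mathbf Z^{(w)}_n$, where

$$
\mathbf Z_n^{(a)}=\sum_{t<a,\ t\le n}(e^{-\beta}\mathbf U)^t\,\phi(\mathbf k_{n-t})\,(\mathbf v_{n-t}^\top,1).
$$

These sums satisfy $\mathbf Z_n^{(a+a')}=\mathbf Z_n^{(a)}+(e^{-\beta}\mathbf U)^a\mathbf Z_{n-a}^{(a')}$. So $O(\ln w)$ rounds of random access compute $\mathbf Z^{(w)}$. Since $\mathbf U$ is orthogonal and the denominator is bounded below, $O(\ln(w/\delta))$ bits per entry suffice. ∎

## 4 Validating the Assumptions

We check, by proofs rather than experiments, that three ingredients of the result cannot simply be removed.

**Validating convergence.** If $B=\infty$, then $\mathrm{reach}(S,\epsilon)=0$ for all $S$ and $\epsilon$. Choose $n$ with $b_1\le\epsilon^4B_n$. By Lemma 3.2, we may delete position $n-1$ from every head at position $n$, after which the output ignores $y_{n-1}$. This covers the two RPEs, of order $1/t$ and $1/(t\ln t)$, that failed in the experiments of Qin et al.

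**Validating the restriction on the tail.** Theorem 3.11 does not extend to all convergent RPEs. For any nonincreasing $b$,

$$
\mathrm{reach}(S,\epsilon)\le(2\epsilon^{-4})^S .
$$

To see this, change one input bit, and suppose that the two computations differ only on an interval of $m$ positions. At distance $t\ge m\epsilon^{-4}$ beyond it, the interval carries at most the fraction $m/(t+1)\le\epsilon^4$ of $B_n$. Delete it there in both computations. After the next layer, they differ only on an interval of length at most $2m\epsilon^{-4}$. Iterating proves the bound.

For $b_t$ of order $1/(t\ln^2t)$, we have $n_{\mathrm{the}}(\epsilon^c)=\exp(\Theta(\epsilon^{-c}))$. This is out of reach at polylogarithmic size.

**Validating the use of content.** Let $b$ be a convergent power law. If all logits are zero, random access within $w$ at resolution $\epsilon$ requires

$$
w=O\big(S\ln^3(w/\epsilon)\big).
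$$

Set all addresses to $w$, and let $y_n=0$ for $n\ge w$. Positions $w,\dots,2w-1$ must reproduce the first $w$ bits. Split the first $w$ positions into $O(\ln w)$ groups by $2^i\le w-j<2^{i+1}$. In group $i$, put $\xi_j=(w-j)/2^{i-1}-3\in[-1,1]$.

The function $(1+t/\kappa)^{-\alpha}$ is analytic and bounded by $1$ on the right half-plane. For $n\ge w$, Cauchy's estimate therefore gives

$$
b_{n-j}=\sum_{r\ge0}c_r(n,i)\,\xi_j^r,\qquad |c_r(n,i)|\le3^{-r}.
$$

So the contribution of the prefix to a later attention coordinate is determined within $\epsilon$ by the moments $\sum_j\xi_j^rv_j$ of each group. Only $O(\ln(w/\epsilon))$ moments per group are needed, each rounded to $O(\ln(w/\epsilon))$ bits. Substituting these approximations is an allowed perturbation. There are at most $S$ value coordinates in total, so the $w$ arbitrary bits are recovered from $O(S\ln^3(w/\epsilon))$ bits. This proves the bound.

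## 5 Conclusion

For exponential, power-law and log-squared RPEs, the TRF describes the window that a small transformer can use, up to the power of $\epsilon$ at which it is evaluated and polylogarithmic factors. A fixed convergent power law is compatible with exact retrieval at a distance exponential in a power of the model size, at every input length. The bias alone cannot deliver this, but the text can supply the missing coordinates. Our construction has polylogarithmic depth, and we have not optimized its exponents. We leave open the least sufficient depth and whether training finds such mechanisms.

## References

- Alman, J.; and Song, Z. 2023. Fast attention requires bounded entries. *NeurIPS*.
- Chi, T.-C.; Fan, T.-H.; Ramadge, P.; and Rudnicky, A. 2022. KERPLE: Kernelized relative positional embedding for length extrapolation. *NeurIPS*.
- Cole, R.; and Vishkin, U. 1986. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70.
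- Georgakopoulos, A.; and Kolountzakis, M. N. 2016. On particles in equilibrium on the real line. arXiv:1604.01649.
- Guo, A.; Huang, T.; Yang, C.; and Li, Z. 2026. Copying under repetition: From prefix matching to position hashing. arXiv:2610.26722.
- Jelassi, S.; Brandfonbrener, D.; Kakade, S.; and Malach, E. 2024. Repeat after me: Transformers are better than state space models at copying. *ICML*.
- Kazemnejad, A.; et al. 2023. The impact of positional encoding on length generalization in transformers. *NeurIPS*.
- Mehlhorn, K.; Sundar, R.; and Uhrig, C. 1997. Maintaining dynamic sequences under equality tests in polylogarithmic time. *Algorithmica* 17.
- Olsson, C.; et al. 2022. In-context learning and induction heads. *Transformer Circuits Thread*.
- Press, O.; Smith, N. A.; and Lewis, M. 2022. Train short, test long: Attention with linear biases enables input length extrapolation. *ICLR*.
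- Qin, Z.; Zhong, Y.; and Deng, H. 2024. Exploring transformer extrapolation. *AAAI*. arXiv:2307.10156.
- Su, J.; et al. 2021. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864.
- Svete, A.; and Cotterell, R. 2024. Transformers can represent $n$-gram language models. arXiv:2404.14994.
- Vaswani, A.; et al. 2017. Attention is all you need. *NeurIPS*.
- Wang, M.; and E, W. 2024. Understanding the expressive power and mechanisms of transformer for sequence modeling. *NeurIPS*.

## Appendix: The estimates in (1)

Throughout, $\rho_0\le\rho\le W$ for a large constant $\rho_0$, and $m=\lfloor\rho/8\rfloor$.

**Power law.** Take $g=\lceil4\log_2\rho\rceil$ and $h=\lfloor m/g\rfloor$, so that $h\ge\rho/(16g)$. Put

$$
K=\kappa^\alpha(h/2)^g\,\alpha(\alpha+1)\cdots(\alpha+g-1).
$$

The mean value theorem for finite differences gives

$$
a(s)=K(\xi+\kappa)^{-\alpha-g},\qquad a(s)-a(s+1)=K(\alpha+g)(\xi'+\kappa)^{-\alpha-g-1},
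$$

for some $\xi,\xi'\in[s,s+gh+1]$. Hence $a$ is positive and decreasing.

For $s\le m$ we have $\xi'+\kappa\le\rho/2$. So the first part of (1) holds with $\gamma=K(\rho/2)^{-\alpha-g-1}$. For the second part,

$$
\sum_{s\ge\rho}a(s)\le2K\rho^{1-\alpha-g}=\gamma\rho^2\,2^{-\alpha-g}\le\gamma\rho^{-2}.
$$

Finally, $\alpha(\alpha+1)\cdots(\alpha+g-1)\ge g!\ge(g/e)^g$. Therefore

$$
\gamma\ge\kappa^\alpha(16e)^{-g}\rho^{-\alpha-1}=\rho^{-O(1)}\ge b_W^{O(1)} .
$$

**Log-squared.** Take $g=0$ and $h=1$, so that $a=b$. Put $\gamma=b_{m+1}/\rho\ge b_W^{O(1)}$. For $1\le s\le m$,

$$
b_s-b_{s+1}\ge b_{s+1}\big(\ln^2(s+2)-\ln^2(s+1)\big)\ge\frac{b_{s+1}}{s+2}\ge\gamma .
$$

Since $(1+t)^2b_t$ is eventually decreasing, $\sum_{s\ge\rho}b_s=O(\rho b_\rho)$. Also $b_\rho/b_{m+1}=O(\rho^{-2\ln8})=O(\rho^{-4})$. Thus $\sum_{s\ge\rho}b_s=O(\gamma\rho^{-2})$, which is at most $\gamma/100$ when $\rho_0$ is large. ∎
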